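# IS CALIBRATION ENOUGH? CHECKPOINTED RECOVERY UNDER ARBITRARILY DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recovery controller inspects prefixes of a failed workflow and chooses a checkpoint to restore. Calibration bounds the error rate of each inspection, but leaves open how the errors depend on one another. We study what these marginal bounds guarantee under the worst dependence, allowing any adaptive policy and unlimited free inspections. Suppose a checker has false-clean rate $\alpha$ and false-bad rate $\beta$, stages are equally expensive, and the fault is uniformly located. Cap the risk of an unsafe restore at $A\alpha\le 1/2$, for a positive integer $A$. As $\beta\to0$, with sufficiently many stages, the least possible unnecessary replay is $(\tfrac12+o(1))\,\beta^{1-2^{-A}}$ times the cost of restart. We extend this law, with its leading constant, to continuous positive priors and to finite menus of checkers whose false-bad rates are fixed powers of $\beta$. In the uniform model, nonasymptotic bounds show that risk about $\alpha\log_2\log(1/\beta)$ is necessary and sufficient for replay of order $\beta$. Finally, for one checker and arbitrary replay costs, every policy with risk at most $1/4$ is matched in every state by a tree that never repeats or reconsiders a check. For any $\eta\le1/2$, the tree loses at most a factor $1/(1-\eta)$ in risk and $3/\eta$ in unnecessary replay.

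## 1 INTRODUCTION

A long workflow fails, and a checker is asked which of its checkpoints are clean. The checker has been measured on labeled prefixes and is rarely wrong. However, asking twice may produce the same mistake, and one misleading artifact may fool it at a hundred consecutive checkpoints. The controller knows how often each report is wrong. It does not know which reports are wrong together.

Anonymous (2027) formulates this recovery problem, separates dangerous false-clean errors from wasteful false-bad errors, and recommends calibrating the checker before planning. That paper's optimization results assume fresh observations, possibly conditional on a hidden mode with a known law. Its common-mode bound needs a limit on the probability of correlated failure, which, as it notes, marginal accuracy does not supply. This leaves the question of what calibration alone is worth.

The answer is not evident from the usual theory. With independent errors and free inspections, repetition makes both risk and unnecessary replay arbitrarily small. With dependent errors, a search tree still obeys a union bound, but that bound might be wasteful. A controller could read every report, vote over neighboring boundaries, or randomize the positions it relies on.

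We show that these possibilities gain little. First, for equal stage costs, continuous positive priors and small false-bad rates, we find the optimal tradeoff over all policies, including its leading constant (Theorem 3). With one checker, risk is effectively spent in units of $\alpha$, and each unit halves the distance between the replay exponent and one. Second, for the uniform prior we give bounds that hold at all error rates (Theorem 4). Third, for one checker, arbitrary replay costs and risk at most $1/4$, we convert any policy into an ordered tree with comparable risk, replay and inspection count (Theorem 5). Under fresh noise, the ordered restriction can cost an unbounded factor (Anonymous, 2027, Appendix D.5).

The optimal trees are nested linear scans, like the cautious search of Kleinberg & Leighton (2003). The main work lies in the converse. We construct joint error laws that satisfy every marginal bound and defeat a controller that sees all reports.

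## 2 CHECKPOINTS, MARGINAL BOUNDS, AND THE WORST-CASE OBJECTIVE

The hidden state $J\in\{1,\dots,n\}$ is the first fault. Checkpoint $K\in\{0,\dots,n-1\}$ is safe when $K<J$. Restoring it costs $R_K$, where $R_0\ge\dots\ge R_{n-1}\ge0$. Write $\Delta_{ij}=R_{i-1}-R_{j-1}$. The truthful report at boundary $a\in\{1,\dots,n-1\}$ is *bad* if $J\le a$ and *clean* otherwise.

**Calibrated services.** A finite menu of services is available at every boundary. Service $s$ has rates $\alpha_s,\beta_s\in(0,1)$. A *table* lists the report of every possible run of every service at every boundary. A probability law on tables is *admissible for state $j$* if each entry, for service $s$ at boundary $a$, satisfies

$$
\mathbb P(\text{clean})\le\alpha_s\quad(a\ge j),\qquad \mathbb P(\text{bad})\le\beta_s\quad(a<j).
$$

Nothing else is assumed. Our lower bounds use *persistent* tables, in which repeating a run repeats its report.

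**Policies.** A policy reads entries adaptively, using private randomness, and terminates almost surely on every table. It may revisit boundaries and restore any checkpoint. Define

$$
\operatorname{risk}_j(\pi)=\sup \mathbb P(K\ge j),\qquad \operatorname{exc}_j(\pi)=\sup\mathbb E\,(R_K-R_{j-1})_+ ,
$$

where each supremum is over the laws admissible for $j$. The second quantity is the *excess replay*. For a prior $(b_j)$, the objective is

$$
X^*(\delta)=\inf\Big\{\sum_j b_j\operatorname{exc}_j(\pi):\ \max_j\operatorname{risk}_j(\pi)\le\delta\Big\}. \tag{1}
$$

Inspections are free in (1), so our lower bounds also hold when they are charged.

**Ordered trees.** An ordered tree starts at the interval $[1,n]$. At $[e,f]$ it either restores checkpoint $e-1$ or inspects a boundary $e\le a<f$. It moves to $[e,a]$ after a bad report and to $[a+1,f]$ after a clean one.

## 3 ONE TABLE CAN SERVE TWO STATES

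The first-error argument of Anonymous (2027) survives arbitrary dependence, because the truthful path of a state consists of fixed entries.

**Lemma 1 (First-error bound).** *Fix an ordered tree and a state $j$. Let node $v$ on the truthful path have left endpoint $e_v$, boundary $a_v$ and service $s_v$. If $w$ is at least the excess replay at the truthful leaf, then*

$$
\operatorname{risk}_j\le\sum_{v:\,a_v\ge j}\alpha_{s_v},\qquad
\operatorname{exc}_j\le w+\sum_{v:\,a_v<j}\beta_{s_v}(\Delta_{e_v j}-w)_+ .
$$

*Proof.* Without an error on the path, the outcome is safe and has excess at most $w$. If the first error is false-clean, the excess is zero. If it is false-bad at $v$, the outcome is safe and has excess at most $\Delta_{e_vj}$. Take a union bound over the entries on the path. □

Lower bounds come from tables that two states can both produce. For one service and $i\le c\le j$, let

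$$
W(i,c,j)\ \text{ be the persistent table that is bad exactly on } [i,c)\cup[j,n). \tag{2}
$$

In state $i$, its errors are false-clean reports on $[c,j)$. In state $j$, its errors are false-bad reports on $[i,c)$. On this table, the controller must either endanger state $i$ or waste $\Delta_{ij}$ in state $j$.

The simplest example is the all-bad table. It is truthful for state $1$, and any state can produce it with probability $\beta$. With one service, every policy with risk at most $\delta$ therefore has

$$
\operatorname{exc}_j\ge(1-\delta)\,\beta\,\Delta_{1j}. \tag{3}
$$

Shared tables also settle the symmetric identification problem at small error rates.

**Proposition 2 (Exact identification).** *Suppose there is one service, $\alpha=\beta$, and $2\alpha(\lceil\log_2 n\rceil+1)\le1$. Among all policies that name a state, balanced binary search minimizes the worst-case error probability averaged uniformly over $J$.*

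*Proof.* The leaf depths of a balanced tree sum to $S=2(n-1)+\sum_{k\ge1}(n-2^k)_+$. Its average error is at most $\alpha S/n$.

For a pair $(i,i+1)$, share both truthful tables. For a pair $(i,i+2^k)$ with $k\ge1$, share $W(i,i+2^{k-1},i+2^k)$. Give each shared table mass $\alpha$ in both of its states, and put each state's remaining mass on its truthful table. A state takes part in at most $2\lceil\log_2n\rceil+2$ sharings, whose error sets are disjoint. The laws are therefore admissible. Each of the $S$ sharings contributes at least $\alpha$ to the total error. □

These pair weights are the dual solution that Chistikov et al. (2017) use for rectangle covers of the triangular matrix. Recovery needs a different construction, because its two losses are unequal and one grows with distance.

## 4 THE EXCHANGE RATE BETWEEN RISK AND REPLAY

For a sequence of services $\sigma=(s_1,\dots,s_A)$, with repetitions allowed, put

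$$
\alpha(\sigma)=\sum_{t=1}^A\alpha_{s_t},\qquad
\Phi(\sigma)=\prod_{t=1}^A\beta_{s_t}^{\,2^{-t}},\qquad
\Phi(\delta)=\min_{\alpha(\sigma)\le\delta}\Phi(\sigma). \tag{4}
$$

The empty sequence has $\Phi=1$. Prepending a service takes a geometric mean: $\Phi(s,\sigma')=\sqrt{\beta_s\Phi(\sigma')}$.

To see why this quantity arises, scan a unit interval in blocks of length $h$ until the first bad report. False-bad reports cost about $\beta_s/h$. Searching the selected block with $\sigma'$ costs about $h\Phi(\sigma')$. Balancing the two terms gives the geometric mean, and the scan adds only $\alpha_s$ to the risk.

The function $\Phi(\delta)$ is a nonincreasing step function. Let $\delta_0=0$, and let $\delta_1<\delta_2<\cdots$ be its jump points.

**Theorem 3 (Sharp replay law).** *Let $R_k=1-k/n$ and $b_j=\int_{(j-1)/n}^{j/n}b$, where $b$ is a fixed continuous positive density on $[0,1]$. Put*

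$$
G(x)=\int_x^1(y-x)\,b(y)\,dy .
$$

*Fix the rates $\alpha_s$, and let $\beta_s=\beta^{\kappa_s}$ for fixed $\kappa_s>0$. Fix $\delta$ with $\min_s\alpha_s\le\delta\le1/2$, and define $m$ by $\delta_m\le\delta<\delta_{m+1}$. As $\beta\to0$ and $n\Phi(\delta)\to\infty$,*

$$
X^*(\delta)=(1+o(1))\,\frac{\delta_{m+1}-\delta}{\delta_{m+1}-\delta_m}\;\Phi(\delta)\int_0^1\sqrt{2\,b(x)\,G(x)}\,dx . \tag{5}
$$

*A mixture of two ordered trees attains this value.*

The jump points do not depend on $\beta$. For one service and the uniform prior, (5) reads

$$
X^*(\delta)\sim\frac{A+1-\delta/\alpha}{2}\;\beta^{\,1-2^{-A}},\qquad A=\lfloor\delta/\alpha\rfloor .
$$

Thus the exponents are $1/2,\ 3/4,\ 7/8,\dots$. Additional risk changes only the leading constant until the next multiple of $\alpha$ is reached.

The converse pairs each state with later states at several widely separated distances. False-clean errors occupy successive distance ranges, so the same marginal budget can be used at every scale. False-bad errors occupy windows that are short relative to the distance, so they are also affordable. The total mass of these tables approaches $\delta_{m+1}$, and the controller may be unsafe on only $\delta$ of it. Appendices A and B give the proof.

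**Theorem 4 (Bounds at all error rates).** *For every menu, replay profile and $\delta$, some ordered tree has*

$$
\max_j\operatorname{risk}_j\le\delta,\qquad \max_j\operatorname{exc}_j\le4\,\Phi(\delta)\,(R_0-R_{n-1}).
$$

*For $R_k=1-k/n$, the uniform prior, and $\delta,\varepsilon\in(0,1/2]$,*

$$
X^*(\delta)\ge\frac{\varepsilon}{128}\,\Phi\!\Big(\frac{\delta}{1-\varepsilon}\Big)-\frac1n . \tag{6}
$$

*If, in addition, there is one service and $\delta=A\alpha$ for a positive integer $A$, then*

$$
X^*(\delta)\ge\frac1{128}\,\beta^{\,1-2^{-A}}-\frac1n . \tag{7}
$$

In the setting of (7), take $n\ge256/\beta$. Then $X^*=O(\beta)$ holds exactly when

$$
\delta/\alpha\ \ge\ \log_2\log(1/\beta)-O(1).
$$

By (3), no further risk up to $1/2$ improves that order. The required amount does not grow with the number of checkpoints.

## 5 ORDERED TREES AGAINST ALL POLICIES

The next result needs no prior and no regularity in the replay costs. It also controls the number of inspections.

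**Theorem 5 (Statewise reduction to ordered trees).** *Suppose there is one service. Let $\pi$ be any policy with $\max_j\operatorname{risk}_j(\pi)\le1/4$, and let $0<\eta\le1/2$. There is a deterministic ordered tree $T$ such that, for every $j$,*

$$
\operatorname{risk}_j(T)\le\frac{\operatorname{risk}_j(\pi)}{1-\eta},\qquad
\operatorname{exc}_j(T)\le\frac3\eta\operatorname{exc}_j(\pi).
$$

*If $\pi$ makes at most $D$ inspections in expectation on every truthful table, then $T$ has depth at most $4D/\eta+1$.*

Linear programming duality assigns each state a weight on every boundary, measuring how much $\pi$ relies on that report. The tables (2) force the weights of different states to overlap. A greedy split then charges each node of the tree to weight that no other node on the same path uses.

**Corollary 6 (No loss in the risk cap).** *With one service and $\delta\le1/4$, let $\pi$ have risk at most $\delta$ in every state. Some mixture of two ordered trees also has risk at most $\delta$, and its excess in each state $j$ is at most $(12+9\delta/\alpha)\operatorname{exc}_j(\pi)$.*

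**Accuracy that depends on the fault.** Some faults are harder to detect than others. Let $\mathcal S$ now be any finite set of tests. Test $s$ sits at boundary $a(s)$, and its error probability in state $j$ is at most $e_{js}$. Define admissibility and $X^*$ using these bounds.

**Proposition 7 (Arbitrary marginal bounds).** *A linear program with $O(n^2|\mathcal S|)$ variables and constraints has value $L\le X^*(\delta)$. For any $\eta\in(0,1)$, its solution gives an explicit rule with risk at most $\delta/(1-\eta)$ and prior-weighted excess at most $L/\eta$. The rule runs every test once and need not be an ordered tree.*

Appendix C proves all three statements.

## 6 RELATED WORK AND DESIGN GUIDANCE

**Noisy search.** Independent errors can be corrected by repetition and backtracking (Feige et al., 1994), and nearly optimal query counts are known (Ben-Or & Hassidim, 2008; Dereniowski et al., 2025). Other models limit the number of lies (Rivest et al., 1980) or bound the probabilities of error sequences (Xu, 2026). Each of these assumptions restricts errors jointly. Our model does not.

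**Unknown correlation.** De Oliveira et al. (2021) study decisions from sources with known marginal laws and an unknown coupling. They show that one source suffices for two states and two actions, and give a concavification characterization for more states. We use marginal upper bounds and obtain an explicit asymptotic solution for a growing ordered state space under statewise constraints. Bounding probabilities from marginals by linear programming goes back to Hailperin (1965).

**Search trees and adversary bounds.** Nested scans and their doubly exponential scales come from noiseless posted pricing (Kleinberg & Leighton, 2003), with the horizon in the role of $1/\beta$. Our converse shows that such trees remain optimal, in the sense of Theorem 3, when the controller may read and combine all reports. The pair inequalities in Appendix C resemble classical adversary bounds (Aaronson, 2006). The greedy split adapts Golinsky's rounding of a search-tree linear program, described by Sadeh et al. (2025).

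**Using the bounds.** Equation (4) compares checkers directly. Within a sequence, the service with the smallest false-bad rate belongs at the outermost level, and each later level has half the influence of the previous one. Calibration must hold for each state and boundary; an average over faults does not meet our assumption. The scans in Theorems 3 and 4 can also be long. When inspections are expensive and there is one service, Theorem 5 is the relevant comparison.

## 7 CONCLUSION

Marginal calibration supports a nontrivial recovery guarantee without any independence assumption. For equal stage costs, continuous positive priors and small false-bad rates, Equation (5) gives its exact leading value. For one checker and risk at most $1/4$, ordered trees match every policy up to the factors in Theorem 5. We have not determined whether the factor in Corollary 6 can be made an absolute constant, or whether Theorem 5 extends to menus.

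## A NESTED SCANS: THE UPPER BOUNDS

### A.1 Construction and cost

Place the states at positions $x_1\le\dots\le x_n$ in $[0,L)$, with $x_j-x_i=\Delta_{ij}$.

A scan with the empty sequence stops. A scan with $\sigma=(s,\sigma')$ chooses cuts $c_0<c_1<\cdots$ that start at the left end of its interval and exhaust it. It uses service $s$ to ask whether $x_J<c_1$, then whether $x_J<c_2$, and so on. At the first bad report, it scans the block $[c_{i-1},c_i)$ with $\sigma'$.

The question at $c_i$ is an inspection at boundary $\#\{j:x_j<c_i\}$. Omit questions that do not split the remaining states. The result is a finite ordered tree. A truthful path has at most one bad report per level, so its risk is at most $\alpha(\sigma)$.

Define a charge $e(x)$ recursively. For the empty sequence, it is the distance from $x$ to the left end of the interval. Otherwise, for $x\in[c_{i-1},c_i)$, put

$$
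e(x)=e'(x)+\beta_s\sum_{k=1}^{i-1}(x-c_{k-1}),
$$

where $e'$ is the charge inside the block. Lemma 1 gives $\operatorname{exc}_j\le e(x_j)$.

Consider the geometric cuts $c_i=L(1-(1-h)^i)$, with $0<h\le1$. If $\sup e'\le v\ell$ on every block of length $\ell$, summing a geometric series gives

$$
\sup e\le(\beta_s/h+hv)\,L. \tag{8}
$$

If instead $\int e'\le v\ell^2/2$ on every such block, then

$$
\int_0^Le\le\frac12\sum_{i\ge1}\big[v(c_i-c_{i-1})^2+\beta_s(L-c_{i-1})^2\big]
=\frac{\beta_s+h^2v}{h(2-h)}\cdot\frac{L^2}2 . \tag{9}
$$

### A.2 The upper bound in Theorem 4

We show by induction that $\sup e\le4\Phi(\sigma)L$ is achievable. This holds for the empty sequence. For $\sigma=(s,\sigma')$, put $v=4\Phi(\sigma')$.

If $\beta_s\le v$, take $h=\sqrt{\beta_s/v}$ in (8), obtaining $2\sqrt{\beta_sv}=4\Phi(\sigma)$. If $\beta_s>v$, omit this level, since $v\le\sqrt{\beta_sv}=2\Phi(\sigma)$.

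Now take $x_j=\Delta_{1j}$ and let $L$ decrease to $R_0-R_{n-1}$. There are finitely many ordered trees, so one attains the limiting bound. □

### A.3 The upper bound in Theorem 3

Call a sequence *efficient* if every sequence with smaller $\alpha(\cdot)$ has strictly larger $\Phi$. This property does not depend on $\beta$. An optimal sequence at the jump point $\delta_m$ is efficient.

If $(s,\sigma')$ is efficient, then so is $\sigma'$, and $\Phi(\sigma')>\sqrt{\beta_s\Phi(\sigma')}$. Both sides are fixed powers of $\beta$, so

$$
h=\sqrt{\beta_s/\Phi(\sigma')}\to0 .
$$

Use this $h$ at each level. Induction with (9) gives $\int_0^Le\le(1+o(1))\Phi(\sigma)L^2/2$ for every efficient $\sigma$, uniformly in $L$.

It remains to adapt the outermost level to the prior. Let $(s,\sigma')$ be optimal at $\delta_m$. Fix $\zeta>0$, put $\psi=\sqrt{2G/b}+\zeta$, and cut $[0,1)$ by $c_i=c_{i-1}+h\psi(c_{i-1})$, truncating the last block. Scan each block as above. Since $h\Phi(\sigma')=\beta_s/h=\Phi(\delta)$, Riemann sums give

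$$
\begin{aligned}
\int_0^1be&\le(1+o(1))\sum_i\Big[\tfrac12\,b(c_{i-1})\,\Phi(\sigma')\,h^2\psi(c_{i-1})^2+\beta_sG(c_{i-1})\Big]\\
&=(1+o(1))\,\Phi(\delta)\int_0^1\Big(\frac{b\psi}2+\frac G\psi\Big)
\le(1+o(1))\,\Phi(\delta)\Big(\int_0^1\sqrt{2bG}+\frac\zeta2\Big).
\end{aligned}
$$

Place state $j$ at $x_j=(j-1+\omega)/n$. For uniform $\omega\in[0,1)$, the mean of $\sum_jb_je(x_j)$ is $(1+o(1))\int be$, because $b$ is continuous and positive. Some $\omega$ does at least this well.

Use this tree with probability $(\delta_{m+1}-\delta)/(\delta_{m+1}-\delta_m)$. Otherwise use the tree from Appendix A.2 for the cap $\delta_{m+1}$, whose excess is $O(\Phi(\delta_{m+1}))=o(\Phi(\delta))$. The mixture has risk at most $\delta$. Letting $\zeta\to0$ completes the upper bound. □

## B SHARED TABLES: THE LOWER BOUNDS

### B.1 Continuous coordinates

Throughout this appendix, $R_k=1-k/n$. Identify $x\in(0,1]$ with the state $\lceil nx\rceil$, and place boundary $a$ at $c=a/n$. The truthful report at $c$ is bad exactly when $c\ge x$. Checkpoint $K$ is safe exactly when $K/n<x$, and its excess is at least $(x-K/n)_+-1/n$.

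Fix a policy $\pi$ with risk at most $\delta$, and put

$$
\bar X=\sum_jb_j\operatorname{exc}_j(\pi)+1/n .
$$

For any choice of an admissible law for each $y$,

$$
\bar X\ge\int_0^1b(y)\,\mathbb E_y\,(y-K/n)_+\,dy. \tag{10}
$$

All tables below are persistent. Any unassigned probability goes to the truthful table.

### B.2 The lower bound in Theorem 3

Write $\Phi_k=\Phi(\delta_k)$, and call $[\delta_k,\delta_{k+1})$ *piece $k$*. Each $\Phi_k$ is a fixed power of $\beta$, and $\Phi_{k+1}/\Phi_k\to0$.

Appending any service to a sequence strictly lowers $\Phi$. Hence

$$
\delta_{k+1}\le\delta_k+\alpha_s\quad\text{for all }k,s. \tag{11}
$$

In particular, $m\ge1$ and $\delta_{m+1}\le2\delta\le1$.

Suppose $\tau$ is in piece $k$ and $\tau-\alpha_s$ is in piece $l$. Then $l<k$ by (11). Prepending $s$ to an optimal sequence at $\delta_l$ gives a sequence with risk at most $\delta_l+\alpha_s\le\tau$ and value $\sqrt{\beta_s\Phi_l}$. Therefore

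$$
\Phi_k^2\le\beta_s\Phi_l,\qquad\text{and equality implies }\ \delta_l+\alpha_s\ge\delta_k. \tag{12}
$$

**The tables.** Put $g=\delta_{m+1}-\delta_m$. Define $Z(\tau)=0$ for $\tau<0$, and

$$
Z(\tau)=\frac{\Phi_m}{\Phi_k}\cdot\frac{\tau-\delta_k}{g}\qquad\text{on piece }k\le m .
$$

Fix a small $\zeta>0$. Let $T^+$ consist of the points of $[0,\delta_{m+1})$ at distance at least $\zeta$ from all of $\delta_0,\dots,\delta_{m+1}$. Let

$$
T=\{\tau\in T^+:\ \text{for every }s,\ \tau-\alpha_s<0\ \text{ or }\ \tau-\alpha_s\in T^+\}.
$$

Its length is $|T|\ge\delta_{m+1}-O(\zeta)$. On the part of $T^+$ in piece $k$, we have $Z\asymp\Phi_m/\Phi_k$. Thus, for small $\beta$, $Z$ is strictly increasing on $T^+$ and takes values in $(0,1)$. From now on, asymptotic constants may depend on $\zeta$, $b$, $\delta$ and the menu, but not on positions, $n$ or $\pi$.

For $0<x\le1-\zeta$ and $x\le y\le1$, put

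$$
z(x,y)=\Big(\frac1{G(x)}\int_x^y(u-x)\,b(u)\,du\Big)^{1/2},\qquad H(x)=\sqrt{\frac{2G(x)}{b(x)}} .
$$

As $y$ increases from $x$ to $1$, $z$ increases from $0$ to $1$. Continuity and positivity of $b$ give

$$
y-x\asymp z(x,y),\qquad y-x=(1+o(1))\,H(x)\,z(x,y)\ \text{ when } z\to0. \tag{13}
$$

For $\tau<0$ or $\tau\in T^+$, let $y(x,\tau)$ solve $z(x,y)=Z(\tau)$. For $\tau\in T$, let $W_{x,\tau}$ be the table in which service $s$ reports bad exactly on

$$
[\,x,\ y(x,\tau-\alpha_s))\ \cup\ [\,y(x,\tau),\ 1).
$$

Let $p(x,\tau)$ be the probability that $K/n\ge x$ when $\pi$ runs on this table.

**Step 1: the safety constraint.** In state $x$, draw $\tau$ with density one on $T$ and present $W_{x,\tau}$. This is possible because $|T|\le1$. The entry $(c,s)$ is wrong only when

$$
y(x,\tau-\alpha_s)\le c<y(x,\tau),
$$

and the error is false-clean. If $\tau<\tau'$ both satisfy this condition, then $Z(\tau'-\alpha_s)<Z(\tau)$, so $\tau'-\alpha_s<\tau$. The set of such parameters therefore has length at most $\alpha_s$. The law is admissible, and

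$$
\int_Tp(x,\tau)\,d\tau\le\delta. \tag{14}
$$

**Step 2: a law for the later state.** Fix $y$. Let $\mathcal X_k(y)$ consist of the $x\in(0,1-\zeta]$ for which $y=y(x,\tau)$ for some $\tau\in T$ in piece $k$. This $\tau$ is determined by $(x,y)$. For $k\ge1$ and $x\in\mathcal X_k(y)$, give $W_{x,\tau}$ the weight

$$
f(x,y)\,dx=\frac{\Phi_k}{H(x)\,Z(\tau)}\,dx .
$$

By (13), $\mathcal X_k(y)$ has length $O(\Phi_m/\Phi_k)$, so its total weight is $O(\Phi_k)=o(1)$.

In state $y$, these tables have only false-bad errors. We claim that each entry $(c,s)$ is wrong with total weight at most $(1+o(1))\beta_s$.

Put $w(x)=y(x,\tau-\alpha_s)-x$. The entry is wrong on the set

$$
B=\Big\{x\in\bigcup_{k\ge1}\mathcal X_k(y):\ x\le c<x+w(x)\Big\}.
$$

Assume that $B$ is nonempty. For $x\in B$, we have $w(x)>0$. Hence $\tau-\alpha_s$ lies in $T^+$, in a piece $l<k$. Equation (13) gives

$$
w(x)=(1+o(1))\,H(x)\,Z(\tau-\alpha_s)=o(y-x).
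$$

Consequently any $x,x'\in B$ satisfy $|x-x'|=o(y-x)$. The definitions of $H$ and $z$ then give $H(x)/H(x')\to1$ and $z(x,y)/z(x',y)\to1$.

The corresponding parameters $\tau,\tau'$ must lie in the same piece, since values of $Z$ in different pieces have diverging ratios. Thus $\tau-\tau'\to0$. The gaps in $T^+$ now force $\tau-\alpha_s$ and $\tau'-\alpha_s$ into the same piece as well. It follows that $f$ and $w$ are constant on $B$ up to factors $1+o(1)$.

Since $B\subseteq[c-\sup_Bw,\ c]$, any $x\in B$ yields

$$
\int_Bf\le(1+o(1))\,f(x,y)\,w(x)
=(1+o(1))\,\frac{\Phi_k^2}{\Phi_l}\cdot\frac{\tau-\alpha_s-\delta_l}{\tau-\delta_k}.
$$

If equality holds in (12), the last fraction is at most one and $\Phi_k^2/\Phi_l=\beta_s$. Otherwise $\Phi_k^2/\Phi_l=o(\beta_s)$, and the last fraction is at most $1/\zeta$. This proves the claim.

Multiplying all weights by a common factor $1-o(1)$ therefore gives an admissible law for $y$. Its truthful table has probability $1-o(1)$.

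**Step 3: the replay cost.** On $W_{x,\tau}$, we have $y-K/n\ge y-x$ with probability at least $1-p(x,\tau)$.

For $x\in\mathcal X_0(y)$, Equation (11) gives $\tau<\alpha_s$ for every $s$, so $W_{x,\tau}$ is the truthful table of $y$. On that table,

$$
\mathbb E\,(y-K/n)_+=\int_0^y\mathbb P(K/n<x)\,dx\ge\int_{\mathcal X_0(y)}(1-p)\,dx .
$$

Substitution in (10) gives

$$
\bar X\ge(1-o(1))\int_0^1b(y)\Big[\int_{\mathcal X_0(y)}(1-p)\,dx+\sum_{k=1}^m\int_{\mathcal X_k(y)}f\cdot(y-x)(1-p)\,dx\Big]dy .
$$

Hold $x$ fixed and change variables from $y$ to $\tau$. Differentiating $z(x,y)^2=Z(\tau)^2$ on piece $k$ gives

$$
(y-x)\,b(y)\,dy=2G(x)\,Z(\tau)\,\frac{\Phi_m}{g\,\Phi_k}\,d\tau .
$$

Put $M(x)=\Phi_m\sqrt{2b(x)G(x)}/g$. For $k\ge1$, the last identity says that $f\cdot(y-x)\,b(y)\,dy=M(x)\,d\tau$. For $k=0$, together with (13), it gives $b(y)\,dy=(1+o(1))M(x)\,d\tau$. Using (14),

$$
\bar X\ge(1-o(1))\int_0^{1-\zeta}M(x)\int_T(1-p)\,d\tau\,dx
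\ge(1-o(1))\,(|T|-\delta)\int_0^{1-\zeta}M(x)\,dx .
$$

Finally, $1/n=o(\Phi_m)$. Let $\beta\to0$ and then $\zeta\to0$ to obtain the lower bound in (5). □

### B.3 The lower bounds in Theorem 4

Fix $0<\mu<1/4$. Let $d_k=2^{-k}$ for $1\le k\le N$, where $N$ is the first index with $d_N\le2\mu$. Then $d_N>\mu$. Put $w_{ks}=\min\{d_k,\ \beta_sd_k^2/\mu\}$.

For $x\in(0,1/2]$ and $z\in[1/2,1]$, let $y=x+zd_k$. Consider the table in which service $s$ reports bad exactly on

$$
[x,\ x+zw_{ks})\cup[y,1).
$$

Let $p_k$ be the probability that $K/n\ge x$ on this table, averaged uniformly over $x$ and $z$.

**Replay.** In state $y$, give these tables density $\mu/(4d_k^2)$ in $x$. Scale $k$ has mass at most $\mu/(8d_k)$, so the total mass is below one.

Fix an entry $(c,s)$. Each scale with $\beta_sd_k/\mu>1/2$ has mass below $\beta_s/4$, and these bounds decrease geometrically. Together, such scales contribute at most $\beta_s/2$ to the error probability. At any other scale, an error requires $d_k/4<y-c\le d_k$. At most two scales qualify, and each contributes at most $w_{ks}\,\mu/(4d_k^2)\le\beta_s/4$. The law is therefore admissible.

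For each $k$, the pairs $(x,y)$ cover area $d_k/4$ and satisfy $y-x\ge d_k/2$. Equation (10) gives

$$
\sum_{k=1}^N(1-p_k)\le32\bar X/\mu. \tag{15}
$$

**Safety.** Define the sets of consecutive indices

$$
I(s,w)=\{k:\ \beta_sd_k^2/\mu\le w<d_k\},\qquad w>0 .
$$

Suppose $\nu_k\ge0$, $\sum_k\nu_k\le1$, and

$$
\sum_{k\in I(s,w)}\nu_k\le\alpha_s\quad\text{for all }s,w. \tag{16}
$$

For fixed $x$ and $z$, choosing scale $k$ with probability $\nu_k$ is admissible for state $x$. Averaging over $x$ and $z$ gives $\sum_k\nu_kp_k\le\delta$. By (15),

$$
\delta\ge\sum_k\nu_k-\frac{32\bar X}{\mu}\max_k\nu_k . \tag{17}
$$

**Packing the scales.** Interval incidence matrices are totally unimodular (Schrijver, 1986). By duality, the supremum of $\sum_k\nu_k$ under (16) equals the least weight of a cover of $\{1,\dots,N\}$ by sets $I(s,w)$, where $I(s,w)$ has weight $\alpha_s$. The supremum is infinite if there is no cover.

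Given a cover, start with $L_0=1/2$. While $L_{t-1}$ is one of the scales $d_k$, choose a set $I(s_t,w_t)$ of the cover that contains its index. Let $L_t$ be the largest integer power of two not exceeding $w_t$. Then

$$
\beta_{s_t}L_{t-1}^2/(2\mu)\le L_t\le w_t<L_{t-1}.
$$

No set is chosen twice, and the process ends with some $L_r<d_N\le2\mu$. The numbers $h_t=L_t/(2\mu)$ satisfy $h_{t-1}\le\sqrt{h_t/\beta_{s_t}}$, $h_r\le1$ and $h_0=1/(4\mu)$. Hence $\Phi(s_1,\dots,s_r)\le4\mu$.

It follows that, whenever $4\mu<\Phi(\delta')$, every cover has weight greater than $\delta'$.

Take $\delta'=\delta/(1-\varepsilon)\le1$ and $4\mu<\Phi(\delta')$. There is a feasible $\nu$ of total mass $\delta'$. Equation (17) then gives $\bar X\ge\varepsilon\mu/32$. Letting $\mu$ increase to $\Phi(\delta')/4$ proves (6).

For (7), write $\Phi=\beta^{1-2^{-A}}$. If $\Phi\le2\beta$, Equation (3) gives $\bar X\ge\beta/4\ge\Phi/8$. Otherwise choose $\beta/2<\mu<\Phi/4$. Every index now belongs to some $I(s,w)$, so (16) forces $\nu_k\le\alpha$. Every cover has weight at least $(A+1)\alpha$, and $(A+1)\alpha\le1$. Applying (17) with this total mass gives $\bar X\ge\mu/32$. Let $\mu$ increase to $\Phi/4$. □

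## C DUAL WEIGHTS AND ROUNDING

### C.1 Weights for an arbitrary policy

Suppose there is one service, and restrict attention to persistent tables. For a nonnegative function $F$ of the table, maximizing $\mathbb EF$ under marginal error bounds is a finite linear program. Its dual gives a constant and nonnegative entry weights such that

$$
F(\text{table})\le\text{constant}+\text{total weight of the wrong entries}.
$$

The maximum of $\mathbb EF$ equals the constant plus the sum of the weights multiplied by their error bounds. The truthful table shows that the constant is nonnegative.

Apply this to the unsafe probability in state $i$ and to the expected excess in state $j$. We obtain constants $u_i,v_j\ge0$, false-clean weights $r_i(a)\ge0$ for the first function, and false-bad weights $l_j(a)\ge0$ for the second. They satisfy

$$
u_i+\alpha\sum_{a\ge i}r_i(a)\le\operatorname{risk}_i(\pi),\qquad
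v_j+\beta\sum_{a<j}l_j(a)\le\operatorname{exc}_j(\pi). \tag{18}
$$

Let $q_j(a)$ be the probability that $\pi$ inspects boundary $a$ on the truthful table of $j$. Write $r_i[c,d)=\sum_{c\le a<d}r_i(a)$, and similarly for $l_j$ and $q_j$. Put

$$
U_i[c,d)=u_i+\min\{r_i[c,d),\ q_i[c,d)\}.
$$

Take $i\le c\le j$ with $\Delta_{ij}>0$, and let $p=\mathbb P(K\ge i)$ on $W(i,c,j)$. With the same private randomness, runs on two tables agree until they read an entry where the tables differ. This observation and the dual inequalities give

$$
p\le U_i[c,j),\qquad
1-p\le\frac{v_j+l_j[i,c)}{\Delta_{ij}},\qquad
1-p\le\frac{v_j}{\Delta_{ij}}+q_j[i,c).
$$

In particular,

$$
U_i[c,j)<1-\eta\quad\Longrightarrow\quad
l_j[i,c)\ge\eta\Delta_{ij}-v_j\ \ \text{ and }\ \ q_j[i,c)\ge\eta-\frac{v_j}{\Delta_{ij}}. \tag{19}
$$

### C.2 Proof of Theorem 5

**The tree.** Say that $j$ is *far from* $e$ if $\eta\Delta_{ej}>2v_j$. At an interval $[e,f]$, stop if none of its states is far from $e$.

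Otherwise, call a boundary $a\in[e,f)$ *covered* if

$$
U_i[a,f)\ge1-\eta\quad\text{for every }i\in[e,a].
$$

The boundary $e$ is covered. If it were not, (19) with $i=c=e$ and a far state $j$ would give $0\ge\eta\Delta_{ej}-v_j>0$. Inspect the largest covered boundary $a$, and recurse on both children.

Suppose $j\in[a+1,f]$ is far from $a+1$. Then $a+1<f$, so $a+1$ is an uncovered boundary. Some $i\in[e,a+1]$ therefore has $U_i[a+1,j)\le U_i[a+1,f)<1-\eta$. Since $\Delta_{ij}\ge\Delta_{a+1,j}$, Equation (19) gives

$$
l_j[e,a+1)\ge\eta\Delta_{a+1,j}-v_j,\qquad q_j[e,a+1)\ge\eta/2. \tag{20}
$$

**Risk.** Let $N_i$ count the bad reports on the truthful path of $i$. The ranges $[a,f)$ at these nodes are disjoint. Each has $r_i$-weight and $q_i$-weight at least $1-\eta-u_i\ge1/4$. By Lemma 1 and (18),

$$
\operatorname{risk}_i(T)\le\alpha N_i\le\frac{\operatorname{risk}_i(\pi)-u_i}{1-\eta-u_i}\le\frac{\operatorname{risk}_i(\pi)}{1-\eta}. \tag{21}
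$$

The last step uses $\operatorname{risk}_i(\pi)\le1-\eta$. Under the inspection hypothesis, $\sum_aq_i(a)\le D$, so we also have $N_i\le4D$.

**Excess.** Let $a_1<\dots<a_B$ be the boundaries with clean reports on the truthful path of $j$. Put $a_0=0$, $d_t=\Delta_{a_t+1,j}$ and $w=2v_j/\eta$. The stopping rule gives $d_B\le w$, so Lemma 1 yields

$$
\operatorname{exc}_j(T)\le w+\beta\sum_{t=0}^{B-1}(d_t-w)_+ .
$$

If $t\ge1$ and $d_t>w$, then (20) bounds $d_t-w$ by $l_j[a_{t-1}+1,a_t+1)/\eta$. These ranges are disjoint. The term $t=0$ is controlled by (3), which gives $\beta d_0\le\frac43\operatorname{exc}_j(\pi)$. Therefore

$$
\operatorname{exc}_j(T)\le\frac{2v_j+\beta\sum_al_j(a)}{\eta}+\frac43\operatorname{exc}_j(\pi)\le\frac3\eta\operatorname{exc}_j(\pi).
$$

**Depth.** Take an internal node $[e,f]$ and a state $j$ in it that is far from $e$. The node lies on the truthful path of $j$, so at most $4D$ of its ancestors report bad.

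An ancestor that reports clean has $a+1\le e$, so $j$ is also far from $a+1$. By (20), these ancestors use disjoint ranges, each of $q_j$-weight at least $\eta/2$. There are at most $2D/\eta$ of them. The depth is thus at most $4D+2D/\eta+1\le4D/\eta+1$. □

### C.3 Proof of Corollary 6

Write $\delta/\alpha=A+\varphi$, where $A$ is an integer and $0\le\varphi<1$. Apply Theorem 5 with

$$
\eta_1=\frac{1-\varphi}{2(A+1)},\qquad \eta_2=\frac1{A+2}.
$$

By (21), the first tree has $N_i<A+1$ and the second has $N_i<A+2$. These counts are integers, so the two risks are at most $A\alpha$ and $(A+1)\alpha$.

Use the trees with probabilities $1-\varphi$ and $\varphi$. The resulting risk is at most $\delta$. The excess factor is at most $3(1-\varphi)/\eta_1+3\varphi/\eta_2\le9A+12$. □

### C.4 Proof of Proposition 7

Over nonnegative variables, minimize

$$
\sum_jb_j\Big(v_j+\sum_{s:\,a(s)<j}e_{js}l_{js}\Big)
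$$

subject to $u_i+\sum_{s:\,a(s)\ge i}e_{is}r_{is}\le\delta$ for every $i$, and

$$
u_i+\frac{v_j}{\Delta_{ij}}+\sum_{s:\,i\le a(s)<j}\min\Big\{r_{is},\ \frac{l_{js}}{\Delta_{ij}}\Big\}\ge1
\qquad(i<j,\ \Delta_{ij}>0). \tag{22}
$$

One auxiliary variable for each minimum makes this a linear program of the stated size.

The duality argument of Appendix C.1 applies with the bounds $e_{js}$. Thus every policy with risk at most $\delta$ supplies weights that meet the risk constraints and whose objective is at most its prior-weighted excess. To verify (22), take a table that is truthful on all tests where $i$ and $j$ agree. On each remaining test, report clean if $r_{is}\le l_{js}/\Delta_{ij}$, and bad otherwise. Adding the dual bounds on $\mathbb P(K\ge i)$ and $\mathbb P(K<i)$ gives (22). Hence $L\le X^*(\delta)$.

Conversely, take an optimal solution and run every test once. Compute

$$
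S_i=u_i+\sum_{s:\,a(s)\ge i,\ s\text{ reports clean}}r_{is}.
$$

Restore checkpoint $i-1$ for the smallest $i$ with $S_i<1-\eta$, taking $i=n$ if there is none.

An unsafe outcome in state $i$ requires $S_i\ge1-\eta$. Under any law admissible for $i$, we have $\mathbb ES_i\le\delta$. Markov's inequality bounds the risk by $\delta/(1-\eta)$.

If the state is $j$ and the rule selects $i<j$ with $\Delta_{ij}>0$, then (22) and $S_i<1-\eta$ imply

$$
\eta\,\Delta_{ij}\le v_j+\sum_{s:\,a(s)<j,\ s\text{ reports bad}}l_{js}.
$$

In every other case the excess is zero. Taking expectations and averaging over the prior bounds the excess by $L/\eta$. □
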